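\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{The cost of simple drifts in the variational representation for Wiener functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\CM}{\mathbb{H}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eq}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\si}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\hC}{\widehat{C}}
\newcommand{\cpl}[2]{\langle #1,#2\rangle}
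\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
Hariya proved that the Bou\'e--Dupuis representation of $\log\ex[e^{F(W)}]$, for a $d$-dimensional Brownian motion $W$, holds over simple drifts when $F_-\in L^{1+\delta}$. We determine two limits of this result. First, for every concave continuous $F$, simple drifts that switch at most $N$ times on average miss the value by at least $(D^2/(d+2)-o(1))/N$. Here $D$ is an explicit entropy that vanishes only for affine $F$. If also $F_-\in L^{1+\delta}$, then $N$ times the least error converges to a limit between $D^2/(d+2)$ and $D^2/3$. Both constants are attained, and they coincide when $d=1$. Second, for measurable $F$ the assumption $F_-\in L^{1+\delta}$ can be weakened to $F_-\in L\exp(c\sqrt{\log L})$ for some $c>0$. When $e^F$ is integrable, no weaker condition on the law of $F$ suffices. The representation over simple drifts fails for a nonpositive, integrable, concave continuous functional.
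\end{abstract}

\section{Introduction and main results}

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$. The formula of Bou\'e and Dupuis \cite{bd} expresses the exponential moment of a bounded measurable functional $F$ as the value of a control problem:
\begin{equation}\label{vr}
\log\ex\bigl[e^{F(W)}\bigr]=\sup_v J(v),\quad
J(v):=\ex\Bigl[F\Bigl(W+\int_0^\cdot v_s\,ds\Bigr)-\frac12\int_0^1|v_s|^2ds\Bigr],
\end{equation}
where $v$ ranges over square integrable progressively measurable drifts. Unbounded functionals were treated by \"Ust\"unel \cite{ust} and Hariya \cite{har}. The latter showed that simple drifts suffice if the negative part $F_-$ has a moment of order greater than one \cite[Proposition~2.5]{har}. He deduced from this Pr\'ekopa's theorem and the Brascamp--Lieb inequality for concave Wiener functionals. Later Hariya and Watanabe \cite{hw} proved \eqref{vr} whenever $F$ and $e^F$ are integrable, and showed that bounded drifts then suffice. The restriction to simple drifts is also used in large deviations; see \cite[Section~2]{bud}.

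This paper asks how far the representation over simple drifts can be improved. We first ask how often a nearly optimal drift must change its value. For concave functionals the answer is governed by a single number, which can be computed without solving the control problem. We then find the exact integrability that simple drifts require. It lies strictly between the conditions of \cite{har} and \cite{hw}.

Let $\W$ be the space of continuous paths $w:[0,1]\to\R^d$ with $w(0)=0$, with the supremum norm $|w|_\W$ and the Wiener measure $\pr$. We take $W$ to be the coordinate process and $\{\calF_t\}$ its augmented filtration. The class $\si$ of simple drifts consists of the processes
\[
v_t=\sum_{k=0}^{m-1}\xi_k\mathbf{1}_{[t_k,t_{k+1})}(t),\qquad 0=t_0<\dots<t_m=1,
\]
where $\xi_k$ is a bounded continuous $\R^d$-valued functional of the path up to time $t_k$. Apart from the values at the points $t_k$, this is the class used in \cite{har}. We put $J(v)=-\infty$ if $F_-(W+\int_0^\cdot v_s\,ds)$ is not integrable. Let $n(v)$ be the number of jumps of $v$ in $(0,1)$, and set
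\[
\Delta(N):=\log\ex\bigl[e^{F(W)}\bigr]-\sup\{J(v):v\in\si,\ \ex[n(v)]\le N\}.
\]
The partition may be arbitrarily fine, so the switching times can be chosen adaptively. We consider two conditions, the first of which is (A2) of \cite{har}:
\begin{itemize}
\item[(A)] $\ex[F_-(W)^{1+\delta}]<\infty$ for some $\delta>0$;
\item[(B)] $\ex\bigl[F_-(W)\exp\bigl(c\sqrt{\log(1+F_-(W))}\bigr)\bigr]<\infty$ for some $c>0$.
\end{itemize}

Suppose that $F:\W\to\R$ is concave and continuous. It lies below a continuous affine function, so $Z:=\ex[e^{F(W)}]$ is finite and $d\Q:=Z^{-1}e^Fd\pr$ is a probability measure. Being locally Lipschitz, $F$ has a G\^ateaux derivative $F'(w)\in\W^*$ at $\pr$-a.e.\ $w$ \cite{phe}. Define
\begin{equation}\label{defD}
D:=\eq\Bigl[F(W)-\frac12\cpl{F'(W)}{W}\Bigr]-\log Z.
\end{equation}

\begin{thm}\label{t1}
Let $F:\W\to\R$ be concave and continuous.
\begin{itemize}
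\item[\rm(1)] We have $0\le D<\infty$, with $D=0$ if and only if $F$ is affine, and
\[
\liminf_{N\to\infty}N\Delta(N)\ge\frac{D^2}{d+2}.
\]
\item[\rm(2)] If $F$ satisfies {\rm(A)}, then $N\Delta(N)$ converges and
\[
\frac{D^2}{d+2}\le\lim_{N\to\infty}N\Delta(N)\le\frac{D^2}{3}.
\]
In particular, the limit is $D^2/3$ when $d=1$. In every dimension each bound is attained by a nonzero quadratic functional.
\end{itemize}
\end{thm}

The second theorem identifies (B) as the integrability threshold.

\begin{thm}\label{t2}
\begin{itemize}
\item[\rm(1)] If $F:\W\to\R$ is measurable and satisfies {\rm(B)}, then
\begin{equation}\label{vrs}
\log\ex\bigl[e^{F(W)}\bigr]=\sup_{v\in\si}J(v).
\end{equation}
\item[\rm(2)] Let $\pi$ be a probability law on $\R$ for which {\rm(B)} fails. There is a measurable $F$ with law $\pi$ such that
\begin{equation}\label{bad}
J(v)=-\infty\quad\text{for every }v\in\si\setminus\{0\}.
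\end{equation}
If $\int e^x\pi(dx)<\infty$, then \eqref{vrs} fails for this $F$.
\item[\rm(3)] Let $\vartheta:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\vartheta(x)=o(\sqrt{\log x})$ as $x\to\infty$. There is a concave continuous $F\le0$ with $\ex[F_-e^{\vartheta(F_-)}]<\infty$ for which \eqref{bad} holds and \eqref{vrs} fails.
\end{itemize}
\end{thm}

We add some comments on the two theorems and on related work.

\begin{rem}
(1) If $F(w)=f(w(1))$, integration by parts shows that $D$ is the differential entropy of $W_1$ under $\pr$ minus its differential entropy under $\Q$. If $F$ is homogeneous of degree two, then $D=-\log Z$. For instance, when $d=1$ and $F(w)=-\frac{a^2}{2}\int_0^1w(t)^2dt$, we obtain $N\Delta(N)\to(\log\cosh a)^2/12$.

\noindent
(2) The function $\Psi(T)=T\log\ex[\exp(F(\sqrt T\,W)/T)]$ is the value of the control problem when the noise has variance $T$. For concave Lipschitz $F$, differentiation gives $\Psi'(1)=-D$. For such $F$ and $d=1$, Propositions~\ref{plb} and \ref{pub} below say that
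\[
\sup_{v\in\si}\{J(v)-\ve\ex[n(v)]\}=\Psi\bigl(1+2\sqrt{\ve/3}\bigr)+o(\sqrt\ve).
\]
Thus a fee per switch acts as additional noise, in an amount independent of $F$. This resembles Leland's adjusted volatility for convex payoffs \cite{lel}.

\noindent
(3) The earlier work closest to Theorem~\ref{t1} concerns the approximation of a given continuous semimartingale by step processes: see Fukasawa \cite{fuk}, Gobet and Landon \cite{gl}, and Cai, Rosenbaum and Tankov \cite{crt}. Switching on the boundary of an ellipsoid, and the quartic test function and matrix equation in Lemma~\ref{lmat}, come from this literature and from that on fixed transaction costs \cite{ams}. The lower bound in \cite{crt} assumes an It\^o process with continuous coefficients and nondegenerate diffusion matrix. Here the process to be approximated is the optimal drift of a nonsmooth path functional. It may jump or be degenerate, and the error is measured under a law that depends on the approximation. The main new ingredient is Proposition~\ref{pkey}, which describes this drift and leads to the closed form \eqref{defD}. Its proof uses both Pr\'ekopa's theorem and the Brascamp--Lieb inequality of \cite{har}.
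\end{rem}

\begin{rem}
(1) Taking $\vartheta=0$ in Theorem~\ref{t2}\,(3) shows that bounded drifts cannot be replaced by simple ones in \cite[Corollary~2.1]{hw}. It also shows that Theorem~\ref{t1}\,(2) becomes false if $\delta=0$ is allowed in (A). We do not know whether Theorem~\ref{t1}\,(2) holds under (B). The counterexamples concern simple drifts, not the supremum over all drifts.

\noindent
(2) Conditions of the form (B), and the Young-type inequality used in Subsection~\ref{ssuff}, appear in the work of Hu and Tang \cite{ht} on backward stochastic differential equations.
\end{rem}

Section~\ref{s2} contains the proof of Theorem~\ref{t1}. Its lower and upper bounds are derived in Subsections~\ref{sslb} and \ref{ssub} from Proposition~\ref{pkey}, which is proved in Subsection~\ref{sskey}. Theorem~\ref{t2} is proved in Section~\ref{s3}. The appendix establishes the integrability of $F'$ needed in Subsection~\ref{sskey}.

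\bigskip

We write $\CM$ for the Cameron--Martin space and regard $\W^*$ as a subspace of $\CM$. The symbol $\|\cdot\|$ denotes the norm of $\W^*$ or the operator norm of a matrix, and $|\cdot|$ the Euclidean norm of a vector or matrix. Relative entropy is written $H(\cdot\,|\,\cdot)$. The letter $c$ stands for positive constants that may vary from line to line, except in (B) and Section~\ref{s3}.

\section{Proof of Theorem \ref{t1}}\label{s2}

For a progressively measurable $b$ with $\int_0^1|b_t|^2dt<\infty$ a.s., put
\[
\E^b_t=\exp\Bigl(\int_0^tb_s\cdot dW_s-\frac12\int_0^t|b_s|^2ds\Bigr).
\]
We call $b$ admissible if $\E^b$ is a martingale. In that case we set $d\pr^b=\E^b_1d\pr$ and write $\ex^b$ for the corresponding expectation. For admissible $b$ and $b'$, Girsanov's theorem and localization give F\"ollmer's formula (cf.\ \cite{fol,leh})
\begin{equation}\label{ent}
H(\pr^b|\pr^{b'})=\frac12\ex^b\Bigl[\int_0^1|b_t-b'_t|^2dt\Bigr]\in[0,\infty].
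\end{equation}
There is a bijection $v\mapsto b$ of $\si$ such that $(W+\int_0^\cdot v_s\,ds,v)$ under $\pr$ has the law of $(W,b)$ under $\pr^b$; see the proofs of \cite[Lemmas~2.4 and 2.11]{har}. For corresponding $v$ and $b$,
\begin{equation}\label{weak}
J(v)=\ex\bigl[\E^b_1(F-\log\E^b_1)\bigr],\qquad \ex[n(v)]=\ex^b[n(b)].
\end{equation}

For the rest of this section $F$ is concave and continuous. We replace the constraint on $\ex[n(v)]$ by a fee $\ve>0$ per switch. By \eqref{weak}, the resulting loss is
\begin{equation}\label{defL}
L(\ve):=\log Z-\sup_{v\in\si}\{J(v)-\ve\ex[n(v)]\}
=\inf_{b\in\si}\{H(\pr^b|\Q)+\ve\ex^b[n(b)]\}.
\end{equation}
The following proposition contains everything we need about $F$.

\begin{prop}\label{pkey}
We have $\Q=\pr^u$ for an admissible c\`adl\`ag process $u$ of the form
\begin{equation}\label{semi}
u_t=u_0+\int_0^t\Gamma_s\,dB_s-A_t,\qquad 0\le t\le1.
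\end{equation}
Here $B=W-\int_0^\cdot u_s\,ds$, the matrix process $\Gamma$ is predictable with $\int_0^1|\Gamma_t|^2dt<\infty$ a.s., and $A$ is adapted, with $A_0=0$ and finite variation process $V$. Moreover:
\begin{itemize}
\item[\rm(1)] $0\le D<\infty$, and $D=0$ if and only if $F$ is affine.
\item[\rm(2)] For $\tau_K:=1\wedge\inf\{t:|W_t|+V_t+\int_0^t(|u_s|^2+|\Gamma_s|^2)ds\ge K\}$,
\[
\lim_{K\to\infty}\eq\Bigl[\int_0^{\tau_K}\tr\Gamma_t\,dt\Bigr]=-2D.
\]
\item[\rm(3)] Under {\rm(A)}, $V_1^2+\int_0^1|\Gamma_t|^2dt\in L^q(\Q)$ for some $q>1$, and $\Gamma_t$ is symmetric and negative semidefinite $dt\otimes\Q$-a.e.
\end{itemize}
\end{prop}

For a positive semidefinite matrix $C$, let $\la(C)$ be the solution $\la\ge0$ of
\begin{equation}\label{defla}
(d+4)\la=\tr(\la^2I+8C)^{1/2}.
\end{equation}
It exists and is unique, because the left side minus the right side is nonpositive at $0$ and has slope at least $4$.

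\begin{lem}\label{lmat}
{\rm(1)} We have $|\la(C)-\la(C')|\le d\|C-C'\|^{1/2}$ and
\[
\frac{\tr C^{1/2}}{\sqrt{d+2}}\le\la(C)\le\frac{\tr C^{1/2}}{\sqrt3}.
\]
The first bound is an equality for scalar matrices, and the second for matrices of rank one.

\noindent
{\rm(2)} Let $\hC\ge\eta I$ with $\eta>0$. Put $\hat\la=\la(\hC)$ and
\[
\Sigma=\bigl(\hat\la I+(\hat\la^2I+8\hC)^{1/2}\bigr)^{-1},\qquad g(y)=1-(1-y\cdot\Sigma y)_+^2.
\]
For positive semidefinite $C$, write
\[
\calL_Cg(y)=\mathbf 1_{\{y\cdot\Sigma y<1\}}\bigl\{2(1-y\cdot\Sigma y)\tr(C\Sigma)-4\Sigma y\cdot C\Sigma y\bigr\},
\]
which equals $\frac12\tr(C\nabla^2g(y))$ when $y\cdot\Sigma y\neq1$. Set
\[
e=d\|C-\hC\|^{1/2}+(d+2)\eta^{-1/2}\|C-\hC\|.
\]
Then
\begin{align}
\calL_Cg(y)+\tfrac12|y|^2&\ge\la(C)-e&&\text{for all }y,\label{gl}\\
\calL_Cg(y)+\tfrac12|y|^2&\le\la(C)+e&&\text{if }y\cdot\Sigma y<1.\label{gu}
\end{align}
\end{lem}

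\begin{proof}
(1) By Weyl's inequality, replacing $C$ by $C'$ changes the right side of \eqref{defla} by at most $d\sqrt{8\|C-C'\|}$. The slope bound then gives the continuity estimate. Let $s=\tr C^{1/2}$. Minkowski's inequality in \eqref{defla} yields $(d+4)\la\ge(d^2\la^2+8s^2)^{1/2}$. The superadditivity of $x\mapsto(\la^2+8x^2)^{1/2}-\la$ on $[0,\infty)$ yields $5\la\le(\la^2+8s^2)^{1/2}$. These are the two bounds, and they are equalities in the stated cases.

(2) Diagonalizing $\hC$, we find
\[
\hat\la\Sigma+4\Sigma\hC\Sigma=\tfrac12I,\qquad 2\tr(\hC\Sigma)=\hat\la,\qquad\|\Sigma\|\le(8\eta)^{-1/2}.
\]
Hence $\calL_{\hC}g(y)+\frac12|y|^2=\hat\la$ if $y\cdot\Sigma y<1$. Otherwise this sum is $\frac12|y|^2\ge\hat\la\,y\cdot\Sigma y\ge\hat\la$. It remains to use (1) and the bound $|\calL_Cg-\calL_{\hC}g|\le(2d+4)\|\Sigma\|\|C-\hC\|$.
\end{proof}

We now set
\[
C_t:=\Gamma_t\Gamma_t^{\top},\qquad\kappa:=\eq\Bigl[\int_0^1\la(C_t)\,dt\Bigr].
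\]
Since $\tr C_t^{1/2}\ge-\tr\Gamma_t$, with equality under (A), Proposition~\ref{pkey} and Lemma~\ref{lmat} give
\begin{equation}\label{kap}
\kappa\ge\frac{2D}{\sqrt{d+2}},\qquad\text{and}\qquad\kappa\le\frac{2D}{\sqrt3}\ \text{ under (A).}
\end{equation}

Both bounds on $L(\ve)$ use the following construction. Let $0<\tau\le1$ be a stopping time with $\eq[\int_0^\tau|\Gamma_t|^2dt]<\infty$, and let $\eta>0$. Approximating $C\mathbf 1_{[0,\tau)}$ in $L^1$ and adding $\eta I$, we find a bounded adapted process $\hC\ge\eta I$, constant on each interval $[s_i,s_{i+1})$ of a deterministic finite partition, with $\eq[\int_0^\tau\|C_t-\hC_t\|dt]\le2\eta$. Let $\Sigma_t,g_t,e_t$ be associated with $(C_t,\hC_t)$ as in Lemma~\ref{lmat}. Then $\Sigma_t$ and $\Sigma_t^{-1}$ are uniformly bounded, and
\begin{equation}\label{err}
\eq\Bigl[\int_0^\tau e_t\,dt\Bigr]\le(4d+4)\sqrt\eta.
\end{equation}
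By a step drift we mean an admissible process whose paths on $[0,1)$ are right-continuous and piecewise constant, with finitely many jumps. For a step drift $b$ and $\al=\ve^{1/4}\le1$, put
\[
y_t=\frac{u_t-b_t}{\al},\qquad
\Xi=\sum_{0<t<\tau}\Bigl\{g_t\Bigl(\frac{u_t-b_{t-}}{\al}\Bigr)-g_t(y_t)\Bigr\}.
\]
Since $0\le g_t\le1$, we have $\Xi\le n(b)$. By \eqref{ent},
\begin{equation}\label{cost}
\frac{H(\pr^b|\Q)+\ve\ex^b[n(b)]}{\sqrt\ve}=\ex^b\Bigl[\frac12\int_0^1|y_t|^2dt+\al^2n(b)\Bigr].
\end{equation}

\begin{lem}\label{lito}
If $\ex^b[V_{\tau-}+\int_0^\tau|\Gamma_t|^2dt]\le K$, then $\Xi\in L^1(\pr^b)$ and
\[
\Bigl|\al^2\ex^b[\Xi]-\ex^b\Bigl[\int_0^\tau\calL_{C_t}g_t(y_t)\,dt\Bigr]\Bigr|\le c\al,
\]
where $c$ depends only on $K$, $d$ and $\hC$.
\end{lem}

\begin{proof}
Under $\pr^b$ the process $B^b=W-\int_0^\cdot b_s\,ds$ is a Brownian motion. Between the jumps of $b$,
\[
dy_t=\al^{-1}\Gamma_t\,dB^b_t-\Gamma_ty_t\,dt-\al^{-1}dA_t.
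\]
The function $x\mapsto1-(1-x)_+^2$ has a Lipschitz derivative, so the Meyer--It\^o formula \cite[Theorem~IV.71]{pro} applies to its composition with the real semimartingale $y_t\cdot\Sigma_ty_t$. At a common jump time we let $u$ jump first, then $\Sigma$, then $b$. This gives
\begin{align*}
g_{\tau-}(y_{\tau-})-g_0(y_0)={}&\al^{-1}\int_0^\tau\nabla g_t(y_t)\cdot\Gamma_t\,dB^b_t-\int_0^\tau\nabla g_t(y_t)\cdot\Gamma_ty_t\,dt\\
&+\al^{-2}\int_0^\tau\calL_{C_t}g_t(y_t)\,dt-\Xi+\Xi',
\end{align*}
where $\Xi'$ collects the contributions of $A$ and of the jumps of $\Sigma$. We have $|\nabla g_t(y)|(1+|y|)\le c$ for all $y$. Hence $|\Xi'|\le c\al^{-1}V_{\tau-}+c$, the second integral is at most $c\int_0^\tau|\Gamma_t|dt$ in absolute value, and the stochastic integral has mean zero. Multiply by $\al^2$ and take expectations.
\end{proof}

\subsection{Proof of the lower bound}\label{sslb}

No integrability assumption is needed in this subsection.

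\begin{prop}\label{plb}
We have $\liminf_{\ve\to0}L(\ve)/\sqrt\ve\ge\kappa$.
\end{prop}

\begin{proof}
Suppose that the lower limit $\ell$ is finite. Choose a sequence $\ve\to0$ and drifts $b=b^\ve\in\si$ along which \eqref{cost} tends to $\ell$. Then $H(\pr^b|\Q)\to0$, so $\pr^b\to\Q$ in total variation by Pinsker's inequality.

Fix $K$ and $\eta$, and use the construction above with $\tau=\tau_K$. By $n(b)\ge\Xi$, Lemma~\ref{lito} and \eqref{gl}, the quantity \eqref{cost} is at least
\[
\ex^b\Bigl[\int_0^{\tau_K}(\la(C_t)-e_t)\,dt\Bigr]-c\al.
\]
The integral is a bounded random variable that does not depend on $\ve$. Passing to the limit and using \eqref{err}, we get
\[
\ell\ge\eq\Bigl[\int_0^{\tau_K}\la(C_t)\,dt\Bigr]-(4d+4)\sqrt\eta.
\]
Let $\eta\to0$ and then $K\to\infty$.
\end{proof}

\subsection{Proof of the upper bound}\label{ssub}

\begin{prop}\label{pub}
Under {\rm(A)}, we have $\limsup_{\ve\to0}L(\ve)/\sqrt\ve\le\kappa$.
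\end{prop}

We first check that step drifts may be used in \eqref{defL}.

\begin{lem}\label{lapp}
Assume {\rm(A)}. If $b$ is a step drift with $\E^b_1\in L^p(\pr)$ for all $p<\infty$, then $L(\ve)\le H(\pr^b|\Q)+\ve\ex^b[n(b)]$.
\end{lem}

\begin{proof}
Suppose that $b^k$ are admissible, that $\int_0^1|b^k_t-b_t|^2dt\to0$ in probability, and that $\{\E_1^{b^k}\}$ is bounded in every $L^p(\pr)$. Then $\E^{b^k}_1\to\E^b_1$ in every $L^p(\pr)$. Since
\[
H(\pr^b|\Q)=\ex[\E^b_1(\log\E^b_1-F)]+\log Z,
\]
H\"older's inequality and (A) give $H(\pr^{b^k}|\Q)\to H(\pr^b|\Q)$. We make three approximations of this kind, none of which increases the expected number of jumps in the limit.

First, set $b$ equal to zero from the first time $\sigma$ at which $|b_t|>k$ or the $k$th jump occurs, with $\sigma=1$ if there is no such time. The resulting $b^k$ satisfies $\E^{b^k}_1=\E^b_\sigma$. Also $n(b^k)\le n(b)$ and $n(b^k)$ is $\calF_\sigma$-measurable, so $\ex^{b^k}[n(b^k)]\le\ex^b[n(b)]$. We may therefore assume that $b$ and $n(b)$ are bounded.

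Second, take $b^k_t=b_{\lfloor kt\rfloor/k}$. Then $n(b^k)\le n(b)$ and $\ex^{b^k}[n(b)]\to\ex^b[n(b)]$. We may therefore assume that $b$ jumps only on a deterministic finite partition.

Third, by the theorems of Lusin and Tietze, each value of $b$ agrees, outside a set of arbitrarily small probability, with a continuous functional of the past having the same bound. This gives $b^k\in\si$, on the same partition, with $\pr(b^k\ne b)\to0$. Thus $\ex^{b^k}[n(b^k)]\to\ex^b[n(b)]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pub}]
Fix $\eta$ and construct $\hC$ with $\tau=1$, as Proposition~\ref{pkey}\,(3) permits. Let $\sigma_0=0$ and
\[
\sigma_{k+1}=1\wedge\inf\{t\in(\sigma_k,1):(u_t-u_{\sigma_k})\cdot\Sigma_t(u_t-u_{\sigma_k})\ge\al^2\}.
\]
Put $b_t=u_{\sigma_k}$ on $[\sigma_k,\sigma_{k+1})$. By right-continuity, the displayed inequality holds at $t=\sigma_{k+1}$ whenever $\sigma_{k+1}<1$. As $u$ is c\`adl\`ag on $[0,1]$, only finitely many $\sigma_k$ are less than $1$. Moreover,
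\[
y_t\cdot\Sigma_ty_t<1\quad(0\le t<1),\qquad\Xi=n(b).
\]
In particular $|b_t-u_t|\le c\al$. The ratio
\[
\frac{\E^b_t}{\E^u_t}=\exp\Bigl(\int_0^t(b_s-u_s)\cdot dB_s-\frac12\int_0^t|b_s-u_s|^2ds\Bigr)
\]
is therefore a $\Q$-martingale. So $b$ is admissible, and $d\pr^b/d\Q$ is bounded in every $L^p(\Q)$ and tends to $1$ there as $\ve\to0$. Since $e^F$ has all moments, Lemma~\ref{lapp} applies to $b$. By H\"older's inequality and Proposition~\ref{pkey}\,(3), Lemma~\ref{lito} applies with $K$ independent of $\ve$. Together with \eqref{cost} and \eqref{gu}, these lemmas give
\[
\frac{L(\ve)}{\sqrt\ve}\le\ex^b\Bigl[\int_0^1(\la(C_t)+e_t)\,dt\Bigr]+c\al.
\]
The integral belongs to $L^q(\Q)$ for some $q>1$. By \eqref{err}, the right side therefore converges to a limit at most $\kappa+(4d+4)\sqrt\eta$. Let $\eta\to0$.
\end{proof}

We can now return from the fee to the constraint.

\begin{proof}[Proof of Theorem~\ref{t1}]
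The assertions on $D$ are Proposition~\ref{pkey}\,(1). By definition, $\Delta(N)\ge0$ and $\Delta(N)\ge L(\ve)-\ve N$. For $0<k<\kappa$, take $\sqrt\ve=k/(2N)$. Proposition~\ref{plb} gives $N\Delta(N)\ge k^2/4$ for large $N$. Thus $\liminf N\Delta(N)\ge\kappa^2/4$, and (1) follows from \eqref{kap}.

Assume (A), so that $L(\ve)/\sqrt\ve\to\kappa<\infty$. Choose $v^\ve\in\si$ such that $G_\ve=\log Z-J(v^\ve)$ and $N_\ve=\ex[n(v^\ve)]$ satisfy $G_\ve+\ve N_\ve=(\kappa+o(1))\sqrt\ve$. For fixed $s>0$, the inequality $L(s\ve)\le G_\ve+s\ve N_\ve$ gives
\[
(s-1)\sqrt\ve\,N_\ve\ge\kappa(\sqrt s-1)-o(1).
\]
Letting $s\to1$ from each side, we obtain $\sqrt\ve\,N_\ve\to\kappa/2$, and hence $G_\ve/\sqrt\ve\to\kappa/2$. Now take $\sqrt\ve=k/(2N)$ with $k>\kappa$. Then $N_\ve\le N$ for large $N$, so $N\Delta(N)\le NG_\ve\to k\kappa/4$. Consequently $N\Delta(N)\to\kappa^2/4$, and \eqref{kap} gives the bounds in (2).

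For $F(w)=-\frac12|w(1)|^2$ we have $u_t=-W_t/(2-t)$ for $t<1$, so $\Gamma_t$ is scalar. For $F(w)=-\frac12w_1(1)^2$ it has rank one. By the equality cases of Lemma~\ref{lmat}\,(1), these functionals attain the two bounds.
\end{proof}

\subsection{Proof of Proposition \ref{pkey}}\label{sskey}

We use two facts proved in Proposition~\ref{pint} of the appendix:
\begin{gather}
\eq\bigl[\|F'(W)\|(1+|W|_\W)\bigr]<\infty,\label{i1}\\
\|F'(W)\|\in L^p(\Q)\ \text{ for some }p>2\text{ under (A).}\label{i2}
\end{gather}
In particular $D$ is finite. Identify $F'(W)$ with a random $\R^d$-valued measure $\mu$ on $(0,1]$. Under $\Q$, let $u$ be the optional projection of $t\mapsto\mu((t,1])$, and let $A$ be the dual predictable projection of $t\mapsto\mu((0,t])$. Then
\[
u_t=\eq[\mu((t,1])\,|\,\calF_t]=\eq[A_1|\calF_t]-A_t.
\]
For smooth functionals this is the familiar expression for F\"ollmer's drift \cite{fol,leh}. We verify that it remains valid here.

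Let $s<t$, let $x\in\R^d$, and let $\xi$ be a bounded Borel functional of the path up to time $s$. Put $h=(\cdot\wedge t-\cdot\wedge s)x\in\CM$. On lines parallel to $h$, the function $\xi$ is constant, while $e^F$ is locally Lipschitz with at most exponential growth. Gaussian integration by parts on these lines, justified by \eqref{i1}, gives
\[
\eq[\xi\,x\cdot(W_t-W_s)]=\eq[\xi\cpl{\mu}{h}]=\eq\Bigl[\xi\int_s^tx\cdot u_r\,dr\Bigr].
\]
Hence $B=W-\int_0^\cdot u_s\,ds$ is a $\Q$-martingale. Since $\Q$ is equivalent to $\pr$, it equals $\pr^b$ for some admissible $b$, and Girsanov's theorem forces $b=u$ a.e. Every $\Q$-martingale is a stochastic integral with respect to the Brownian motion $B$, because predictable representation is preserved by an equivalent change of measure. This proves \eqref{semi}. By \eqref{ent}, we may rewrite \eqref{defD} as
\begin{equation}\label{D2}
2D=\eq\Bigl[\int_0^1|u_t|^2dt\Bigr]-\eq[\cpl{\mu}{W}].
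\end{equation}

\begin{proof}[Proof of {\rm(1)}]
Put $\bar w=\eq[W]$ and $\bar\mu=\eq[\mu]$. The derivative of $\bar w$ is $\eq[u_t]=\bar\mu((t,1])$. Concavity gives $\cpl{\mu}{W-\bar w}\le F(W)-F(\bar w)$, and the right side has nonpositive mean by Jensen's inequality. Therefore
\[
\eq[\cpl{\mu}{W}]\le\cpl{\bar\mu}{\bar w}=\int_0^1|\eq[u_t]|^2dt.
\]
By \eqref{D2}, $2D\ge\eq[\int_0^1|u_t-\eq[u_t]|^2dt]$. If $D=0$, then $u$ is deterministic and $F=\log Z+\log\E^u_1$ equals $\cpl{\bar\mu}{W}$ plus a constant a.s. By continuity $F$ is affine. Conversely, if $F$ is affine, then $\mu=\bar\mu$ and \eqref{D2} gives $D=0$.
\end{proof}

\begin{proof}[Proof of {\rm(2)}]
With $\tau=\tau_K$, It\^o's product rule gives
\[
u_\tau\cdot W_\tau+\int_{(0,\tau]}W_t\cdot dA_t=\int_0^\tau(u_t+\Gamma_t^\top W_t)\cdot dB_t+\int_0^\tau(|u_t|^2+\tr\Gamma_t)\,dt.
\]
The stochastic integral has mean zero. By the definition of the two projections, the left side has the same mean as
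\[
W_\tau\cdot\mu((\tau,1])+\int_{(0,\tau]}W_t\cdot\mu(dt)=\cpl{\mu}{W_{\cdot\wedge\tau}}.
\]
Almost surely $\tau_K=1$ for large $K$. Letting $K\to\infty$, we conclude by \eqref{i1}, dominated convergence and \eqref{D2}.
\end{proof}

For the last part we use the following case of \cite[Theorem~3.1]{har}: if $F$ is concave and continuous and satisfies (A), then the $\Q$-variance of $\cpl lW$ is at most $|l|_\CM^2$ for every $l\in\W^*$.

\begin{proof}[Proof of {\rm(3)}]
Dual predictable projection of increasing processes is bounded in $L^p$ \cite[Chapter~VI]{dm}. Thus \eqref{i2} gives $V_1\in L^p(\Q)$, and the Burkholder--Davis--Gundy inequality gives $\int_0^1|\Gamma_t|^2dt\in L^{p/2}(\Q)$.

Fix $f\in C^1([0,1];\R^d)$ and $0\le t<t+h\le1$, and write $f_s=f((s-t)/h)$. For a.e.\ $w^0$, the functional $w\mapsto F(w^0(\cdot\wedge t)+w-w(\cdot\wedge t))$ is concave and continuous and satisfies (A). The inequality just quoted shows that the conditional $\Q$-variance of $\int_t^{t+h}f_s\cdot dW_s$ given $\calF_t$ is at most $\int_t^{t+h}|f_s|^2ds$. Up to an $\calF_t$-measurable term, this stochastic integral is $X+Y$, where
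\[
X=\int_t^{t+h}f_s\cdot dB_s,\qquad Y=\int_t^{t+h}f_s\cdot(u_s-u_t)\,ds.
\]
The conditional variance of $X$ alone is $\int_t^{t+h}|f_s|^2ds$. Hence $\eq[XY|\calF_t]\le0$.

Insert \eqref{semi} into $Y$. By It\^o's isometry, the martingale part contributes
\[
h^2\,\eq\Bigl[\iint_{0<r<s<1}f(s)\cdot\Gamma_{t+hr}f(r)\,dr\,ds\Bigm|\calF_t\Bigr]
\]
to $\eq[XY|\calF_t]$. If $\omega$ is the modulus of continuity of $B$, integration by parts gives $|X|\le c\,\omega(h)$. The contribution of $A$ to $XY$ is therefore at most $ch\,\omega(h)(V_{t+h}-V_t)$ in absolute value. Put
\[
\Lambda_t(f)=\iint_{0<r<s<1}f(s)\cdot\Gamma_tf(r)\,dr\,ds.
\]
Since $\int_0^{1-h}(V_{t+h}-V_t)dt\le hV_1$, we obtain
\[
\eq\Bigl[\int_0^{1-h}\Lambda_t(f)_+dt\Bigr]\le c\,\eq[\omega(h)V_1]+c\sup_{0\le r\le h}\eq\Bigl[\int_0^{1-h}|\Gamma_{t+r}-\Gamma_t|\,dt\Bigr].
\]
Both terms vanish as $h\to0$, by the Cauchy--Schwarz inequality and the continuity of translations in $L^1$. Using a countable dense family of $f$, we see that $dt\otimes\Q$-a.e., $\Lambda_t(f)\le0$ for all $f$.

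A constant $f=x$ gives $x\cdot\Gamma_tx\le0$. The choice $f(s)=-x\sin2\pi s+x'\cos2\pi s$ gives $x'\cdot\Gamma_tx-x\cdot\Gamma_tx'\le0$. Interchanging $x$ and $x'$ shows that $\Gamma_t$ is symmetric.
\end{proof}

\section{The integrability threshold for simple drifts}\label{s3}

We turn to Theorem~\ref{t2}. A simple drift can be switched off when its Girsanov density becomes large, but only at the next point of its partition. Condition (B) is what is needed to integrate $F_-$ against the resulting overshoot.

\subsection{Proof of Theorem \ref{t2}\,(1)}\label{ssuff}

By \eqref{weak} and Jensen's inequality, $J(v)\le\log\ex[e^F]$ for $v\in\si$. For the converse we may assume that $F$ is bounded above, by truncation and monotone convergence. The positive martingale $M_t=\ex[e^F|\calF_t]/\ex[e^F]$ is then bounded by a constant $K\ge1$, and $M=\E^u$ for an admissible $u$. By localization and the density of $\si$ among square integrable drifts \cite[Section~2]{har}, there are $b^j\in\si$ with $\int_0^1|b^j_t-u_t|^2dt\to0$ in probability. It follows that $\sup_t|\E^{b^j}_t-M_t|\to0$ in probability.

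Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,2K]$ and to $0$ on $[3K,\infty)$. Fix $j$ and a bound $\beta_j>0$ for $|b^j|$. For arbitrarily large $m$, the partition of $b^j$ has a refinement $\{t_k\}$ with $m$ intervals and mesh at most $2/m$. Define recursively
\[
a^j_t=\chi\bigl(\E^{a^j}_{t_k}\bigr)\,b^j_{t_k},\qquad t_k\le t<t_{k+1}.
\]
Then $a^j\in\si$. Once $\E^{a^j}_{t_k}\ge3K$, the process $\E^{a^j}$ stays constant. So if $X_j:=\log_+(\E^{a^j}_1/(3K))$ exceeds $x>0$, then $a^j_{t_k}\cdot(W_{t_{k+1}}-W_{t_k})>x$ for some $k$. With $c$ as in (B), we can choose $m=m(j)$ so large that
\begin{equation}\label{tail}
\pr(X_j>x)\le m\exp\Bigl(-\frac{mx^2}{4\beta_j^2}\Bigr)\le\exp\Bigl(-\frac{3x^2}{c^2}\Bigr)\qquad\text{for all }x\ge1.
\end{equation}
Since $a^j=b^j$ on $\{\sup_t\E^{b^j}_t\le2K\}$, we still have $\E^{a^j}_1\to M_1$ in probability. Distinguishing whether or not $X_j\le c\sqrt{\log(1+F_-)}$, we get
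\[
F_-e^{X_j}\le F_-\exp\bigl(c\sqrt{\log(1+F_-)}\bigr)+\exp\bigl(X_j+X_j^2/c^2\bigr).
\]
The first term is integrable by (B), and the second is bounded in $L^2(\pr)$ by \eqref{tail}. Hence the variables $\E^{a^j}_1(F-\log\E^{a^j}_1)$ are uniformly integrable. Their means converge to $\ex[M_1(F-\log M_1)]=\log\ex[e^F]$, and \eqref{weak} completes the proof.\qed

\subsection{The counterexamples}

Let $\gamma$ be the standard normal law. Let $\{l_n\}_{n\ge1}\subset\W^*$ enumerate the normalized increments $(w_i(t)-w_i(s))/\sqrt{t-s}$, where $1\le i\le d$ and $0\le s<t\le1$ are rational.

\begin{lem}\label{lbad}
Suppose that for each $n$ there is an even Borel function $\phi_n\ge0$ such that $F_-(W)\ge\phi_n(\cpl{l_n}{W})$ a.s.\ and
\begin{equation}\label{div}
\int\phi_n(x)e^{a|x|}\gamma(dx)=\infty\qquad\text{for all }a>0.
\end{equation}
Then \eqref{bad} holds. If also $\ex[e^F]<\infty$, then \eqref{vrs} fails.
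\end{lem}

\begin{proof}
Let $v\in\si\setminus\{0\}$ and $X=W+\int_0^\cdot v_s\,ds$. The law of $X$ is equivalent to $\pr$. Some coordinate of some $\xi_k$ is nonzero with positive probability. Take for $l_n$ an increment of this coordinate within $(t_k,t_{k+1})$. Then $\cpl{l_n}{X}=\cpl{l_n}{W}+\zeta$, where $\zeta$ is independent of $\cpl{l_n}{W}$ and $\pr(\zeta\ne0)>0$. For $a\ne0$,
\[
\int\phi_n(x+a)\gamma(dx)=e^{-a^2/2}\int\phi_n(x)\cosh(ax)\gamma(dx)=\infty.
\]
Thus $\ex[F_-(X)]=\infty$. The supremum in \eqref{vrs} is therefore $J(0)=\ex[F]$. As $F$ is not a.s.\ constant, this is less than $\log\ex[e^F]$ when the latter is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}\,{\rm(2)}]
For $x\ge0$, put $p(x)=2\gamma([x,\infty))$. Each $p(|\cpl{l_n}{W}|)$ is uniform on $(0,1)$. Set
\[
U=\inf_{n\ge1}2^np(|\cpl{l_n}{W}|).
\]
By the Borel--Cantelli lemma the infimum is a.s.\ attained, so the distribution function $G$ of $U$ is continuous. A union bound gives $G(s)\le s$. Hence $G(U)$ is uniform and $G(U)\le U$.

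Let $q_\pi$ be the quantile function of $\pi$. Then $F:=q_\pi(G(U))$, set equal to $0$ on the null set where it is undefined, has law $\pi$. Put $k=(q_\pi)_-$ on $(0,1)$ and $k=0$ on $[1,\infty)$. Since $k$ is nonincreasing, $F_-\ge\phi_n(\cpl{l_n}{W})$ a.s.\ with $\phi_n(x)=k(2^np(|x|))$. Moreover,
\[
\int\phi_n(x)e^{a|x|}\gamma(dx)=2^{-n}\int_0^1k(s)e^{ap^{-1}(2^{-n}s)}ds\ge2^{-n}\int_0^1k(s)e^{ap^{-1}(s)}ds.
\]
Suppose that the last integral is finite. Then $k$ is integrable, so $sk(s)\to0$ as $s\to0$. For small $s$ we get
\[
p^{-1}(s)\ge\sqrt{\log(1/s)}\ge\sqrt{\log(1+k(s))}.
\]
This implies (B) with $c=a$, a contradiction. So \eqref{div} holds and Lemma~\ref{lbad} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}\,{\rm(3)}]
The function $\vartheta(e^{x^2/2})+\sqrt x$ on $[0,\infty)$ is locally bounded and is $o(x)$. It thus has a continuous concave majorant $\beta$ with $\beta(x)=o(x)$. Put $\phi(x)=\exp(x^2/2-\beta(|x|))$. This function is even and is convex on $[0,\infty)$. It satisfies
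\[
\int\phi\,e^{\vartheta(\phi)}d\gamma\le\int e^{-\sqrt{|x|}}dx<\infty,\qquad\int\phi(x)e^{a|x|}\gamma(dx)=\infty\quad(a>0).
\]
Choose $a_n\ge\max\{\phi(x):|x|\le n\|l_n\|\}$ so large that $\int_{\{\phi>a_n\}}\phi\,e^{\vartheta(\phi)}d\gamma\le2^{-n}$. Then $\phi_n=(\phi-a_n)_+$ is convex on $\R$ and satisfies \eqref{div}. Define
\[
F(w)=-\sup_{n\ge1}\phi_n(\cpl{l_n}{w}).
\]
The terms with $n\ge|w|_\W$ vanish, so $F$ is finite, concave and continuous. Finally, $\ex[F_-e^{\vartheta(F_-)}]\le\sum_n2^{-n}$, and Lemma~\ref{lbad} applies.
\end{proof}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{prop}{0}
\setcounter{lem}{0}

Here we prove \eqref{i1} and \eqref{i2}. Some care is needed because a concave continuous function on $\W$ may be unbounded on balls. For $\theta>0$, put
\[
\rho_\theta(w)=\inf\{|h|_\CM:h\in\CM,\ |w-h|_\W\le\theta\}.
\]
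Since $|w|_\W\le\rho_\theta(w)+\theta$, the first assertion below implies \eqref{i1}.

\begin{prop}\label{pint}
Let $F:\W\to\R$ be concave and continuous. Then
\[
\eq\bigl[\|F'(W)\|\exp(a\rho_\theta(W)^2)\bigr]<\infty\qquad\text{for all }\theta>0\text{ and }0<a<1/2.
\]
If $F$ satisfies {\rm(A)}, then $\|F'(W)\|\in L^p(\Q)$ for some $p>2$.
\end{prop}

After adding a constant we may assume that $F(0)=1$. Choose $r>0$ with $F(y)\ge0$ for $|y|_\W\le r$, and $l_0\in\W^*$ with $F\le1+\cpl{l_0}{\cdot}$. Put $R(w)=F(w)-\cpl{F'(w)}{w}$. Concavity gives $F(y)\le R(w)+\cpl{F'(w)}{y}$ for all $y$, whence
\begin{equation}\label{Rb}
r\|F'(w)\|\le R(w).
\end{equation}
Define a measure $\nu$ by $d\nu=Re^Fd\pr$.

\begin{lem}\label{lsub}
For each $\sigma>1$ there is $c_\sigma$ such that
\[
\int e^{\cpl lw}\nu(dw)\le c_\sigma\exp(\sigma^2|l|_\CM^2/2)\qquad\text{for all }l\in\W^*.
\]
\end{lem}

\begin{proof}
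We claim that
\[
\varphi(s)=\log\ex\bigl[\exp\{sF(W/s)+\cpl lW\}\bigr]
\]
is concave on $(0,\infty)$. By \cite[Theorem~1.2]{har}, $\log\ex[e^{G(W,s)}]$ is concave in $s$ whenever $G$ is jointly concave and each $G(\cdot,s)$ is measurable and satisfies (A). This proves the claim when $F$ is a minimum of finitely many continuous affine functions. By separability, a general $F$ is a decreasing limit of such minima, and dominated convergence gives the claim.

For $s>1$, the quotient $(sF(w/s)-F(w))/(s-1)$ is nonnegative, and it tends to $R(w)$ a.e.\ as $s\downarrow1$. Fatou's lemma and the concavity of $\varphi$ yield
\[
\int e^{\cpl lw}\nu(dw)\le e^{\varphi(1)}\varphi'(1+)\le2e^{\varphi(1)}\{\varphi(1)-\varphi(1/2)\}.
\]
Now $\varphi(1)\le1+|l+l_0|_\CM^2/2$. By the symmetry of $\pr$, we also have $\varphi(1/2)\ge\log\pr(|W|_\W\le r/2)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pint}]
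Expand $w$ in the Schauder basis. The coefficients $z_i(w)$ are elements of $\W^*$ that are orthonormal in $\CM$. Apart from $d$ linear functions, the basis has $d2^j$ elements at each level $j\ge0$. A combination of these with coefficients in $[-1,1]$ has norm at most $\sqrt d\,2^{-j/2}$ in $\W$.

Choose $j_0\ge0$ with $\sqrt d\sum_{j>j_0}2^{-j/4}\le\theta$. Let $I_0$ index the linear functions and the levels up to $j_0$. Writing $j(i)$ for the level of $i$, put
\[
I(w)=\{i\notin I_0:|z_i(w)|>2^{j(i)/4}\}.
\]
This set is a.s.\ finite by the Borel--Cantelli lemma, and
\[
\rho_\theta(w)^2\le\sum_{i\in I_0\cup I(w)}z_i(w)^2.
\]
Choose $a'>a$ and $\sigma>1$ with $2a'\sigma^2<1$, and set $K=(1-2a'\sigma^2)^{-1/2}$. For a finite set $I$, apply Lemma~\ref{lsub} to $l=\sqrt{2a'}\sum_{i\in I}x_iz_i$ and integrate over independent standard normal $x_i$. This gives $\int\exp(a'\sum_{i\in I}z_i^2)\,d\nu\le c_\sigma K^{|I|}$. Summing over the possible values of $I(w)$, we obtain
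\[
\int e^{a\rho_\theta^2}d\nu\le c_\sigma K^{|I_0|}\prod_{i\notin I_0}\bigl(1+Ke^{-(a'-a)2^{j(i)/2}}\bigr)<\infty.
\]
By \eqref{Rb}, the first assertion follows.

Now assume (A), and let $h\in\CM$. A supergradient of $F$ at $h$ shows that $F\le F(h)$ on a half-space containing $h$, or on all of $\W$. This set has probability at least $\gamma([|h|_\CM,\infty))$, so
\[
F_-(h)^{1+\delta}\gamma([|h|_\CM,\infty))\le\ex[F_-^{1+\delta}].
\]
Hence $F_-(h)\le c\exp(a_0|h|_\CM^2)$ for some $0<a_0<1/2$ and all $h\in\CM$. Choose $\beta\in(0,1)$ with $a_1:=a_0/(1-\beta)^2<1/2$, and take $\theta=\beta r/2$. If $|w-h|_\W\le\theta$ and $|y|_\W\le\theta$, then
\[
w+y=(1-\beta)\frac{h}{1-\beta}+\beta z\qquad\text{with }|z|_\W\le r.
\]
By concavity, $F(w+y)\ge-F_-(h/(1-\beta))$. Optimizing over $h$ and using $F\le1+\cpl{l_0}{\cdot}$, we get
\[
\theta\|F'(w)\|\le F(w)-\inf_{|y|_\W\le\theta}F(w+y)\le c\exp(a_1\rho_\theta(w)^2).
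\]
Choose $p>2$ with $(p-1)a_1<1/2$. Then $\|F'\|^p\le c\|F'\|\exp((p-1)a_1\rho_\theta^2)$, which is $\Q$-integrable by the first assertion.
\end{proof}

\end{document}
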